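# A Linear-Recursion Proof of the Regret Bound for Online Convex Optimization with Switching Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we give a short, self-contained proof of the dynamic regret guarantee for IOMD-SOCO, the algorithm of Liu, Li and Fang for online convex optimization with switching costs. The standard analysis of its type of learning rate combines two per-round estimates through a lemma on nonlinear recurrences. We observe that the learning rate obeys a linear recursion, and that unrolling it gives both halves of the guarantee. The published statement needs two corrections: its function-variation bound omits an additive term of order $1+P_T$, and one coefficient must depend on the regularizer. We prove the corrected theorem for the same algorithm, tuning and assumptions, and show by counterexamples that both corrections are necessary.**

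## I. Introduction

In online convex optimization with switching costs (SOCO), an agent picks a point $x_t$ of a convex set $\chi$ in each round, and only then sees a convex loss $f_t$. It pays both for the loss and for having moved. Its universal dynamic regret against comparators $u_0,\dots,u_T\in\chi$ is

$$\text{Regret}(u_{1:T})=\sum_{t=1}^T\Big(f_t(x_t)+\tfrac12\|x_t-x_{t-1}\|^2\Big)-\sum_{t=1}^T\Big(f_t(u_t)+\tfrac12\|u_t-u_{t-1}\|^2\Big).$$

With the conventions $u_0=0$ and $f_0=0$ of [1], two quantities measure the difficulty of an instance.

- Path-length: $P_T=\sum_{t=1}^T\|u_t-u_{t-1}\|$.
- Function-variation: $V_f=\sum_{t=1}^T\max_{x\in\chi}|f_t(x)-f_{t-1}(x)|$.

Liu, Li and Fang [1] introduced IOMD-SOCO (Algorithm 1 below) for this problem. In terms of the numbers $\lambda_t$ and $\delta_t$ that it computes, put

$$B(c)=R^2\lambda_T+c\sum_{t=2}^T\lambda_t\|u_t-u_{t-1}\|+\sum_{t=1}^T\delta_t,$$

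where $R$ bounds the size of $\chi$. Their main theorem [1, Theorem 1] asserts that

$$\text{Regret}(u_{1:T})\le B(R)\le O\big(\min\{V_f,\sqrt{T+TP_T}\}\big).\tag{1}$$

We cannot prove (1) verbatim, because both inequalities are false in the stated generality. We give a simple proof of the corrected statement.

### A. Contributions

- We prove
$$\text{Regret}(u_{1:T})\le B(\gamma)\le O\big(\min\{1+P_T+V_f,\sqrt{T+TP_T}\}\big)$$
with explicit constants and no auxiliary lemma. Here $\gamma$ is a Lipschitz constant of the Bregman divergence, and it equals $R$ in the Euclidean case. The new step is a linear recursion for $\sum_t\delta_t$.
- For $V_f\ge1$, this gives the published rate whenever $P_T=O(V_f)$. We show that outside this range no deterministic algorithm guarantees that rate.
- We show that $B(\gamma)$ cannot be replaced by $B(R)$ for a general regularizer.

### B. Related Work

We group earlier results by whether $f_t$ is seen before $x_t$ is chosen.

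**Known loss functions.** Goel et al. [2] proposed R-OBD, a regularized implicit update on which IOMD-SOCO is modeled. For the squared Euclidean switching cost, Zhang et al. [3] prove $O(1+P_T)$ dynamic regret for such an update with a fixed weight. A term of this order is the one missing from (1).

**Unknown loss functions.** Path-length bounds go back to Zinkevich [4]. The closest work to ours is by Campolongo and Orabona, who analyze self-tuned implicit updates without switching costs, for static [5] and dynamic [6] regret. Theirs is the simplest analysis of this kind that we know. Their tuning descends from AdaHedge [7], and they control it with a recurrence lemma of Orabona and Pál [8].

The analysis outlined in [1] adapts [5] to switching costs. Its details are in a separate report that we have not seen, so we compare our proof with the arguments of [5], [6].

### C. Preliminaries

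Let $\|\cdot\|$ be an $\ell_p$ norm with $p\ge1$, and let $\Phi$ be a continuously differentiable regularizer that is strongly convex on $\chi$, so that

$$D(x,y):=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle\ge\tfrac12\|x-y\|^2 .$$

We work under the assumption of [1]. Its gradient bound is needed only through the Lipschitz property recorded there.

**Assumption 1.**

- The set $\chi$ is convex and compact, and $\|x-y\|^2\le 2D(x,y)\le R^2$ for all $x,y\in\chi$.
- Every $f_t$ is convex and $G$-Lipschitz on $\chi$.

Let $\gamma$ be the least number with $\gamma\ge R$ such that

$$|D(u,x)-D(v,x)|\le\gamma\|u-v\|\qquad\text{for all }u,v,x\in\chi .$$

Such a constant also appears in [6]. It imposes no further hypothesis, since $\nabla\Phi$ is bounded on $\chi$. We have $\gamma=R$ when $p=2$ and $\Phi=\frac12\|\cdot\|_2^2$, and for any $\Phi$ once $R$ is chosen large enough. The notation $O(\cdot)$ hides only $R$, $G$ and $\gamma$.

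**Algorithm 1** IOMD-SOCO [1]

Take $x_0,x_1\in\chi$ and $\beta>0$. In round $t=1,\dots,T$, play $x_t$, observe $f_t$, and set

1. $\lambda_t=1+\beta^{-2}\sum_{i<t}\delta_i$;
2. $x_{t+1}=\arg\min_{x\in\chi}\ f_t(x)+\lambda_tD(x,x_t)$;
3. $\delta_t=f_t(x_t)-f_t(x_{t+1})-\lambda_tD(x_{t+1},x_t)+\frac12\|x_{t+1}-x_t\|^2$.

## II. Main Results

**Theorem 1.** *Suppose that Assumption 1 holds and $\beta^2=R^2+RP_T$. Then IOMD-SOCO satisfies*

$$\text{Regret}(u_{1:T})\le B(\gamma)\le\frac{\gamma}{R}\min\Big\{R^2+RP_T+4V_f,\ \ (R+2G)\sqrt{2T(R^2+RP_T)}\Big\}.$$

Thus the rate $O(\sqrt{T+TP_T})$ in (1) always holds. The rate $O(V_f)$ holds when $1+P_T=O(V_f)$, and the first inequality of (1) holds as printed when $\gamma=R$.

**Comparison with the earlier analysis.** The main task is to bound $\sum_t\delta_t$, which feeds back into the algorithm through $\lambda_t$. The argument of [5], [6] first eliminates the step length $\|x_{t+1}-x_t\|$ from $\delta_t$. It does so twice, once by maximizing a quadratic and once by using the diameter. This leaves a recurrence of the form

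$$\lambda_{t+1}\le\lambda_t+\min\{b,\ c/\lambda_t\},$$

which a separate lemma then solves.

The nonlinearity comes entirely from eliminating the step length. We keep it, and the definition of $\delta_t$ is then already a linear recursion. Both per-round estimates and the recurrence lemma become unnecessary. We have not seen this observation elsewhere.

The other ingredients are known, and we prove them in place. The telescoping in (4) is from [5]. Step 2 is a condensed form of the usual path-length argument [4], [6], based on the three-point inequality of Chen and Teboulle [9].

**Proof of Theorem 1.** Write

$$s_t=\|x_{t+1}-x_t\|,\qquad a_t=f_t(x_t)-f_t(x_{t+1}),\qquad S_t=\sum_{i\le t}\delta_i .$$

Since $x_t$ is a candidate in the minimization that defines $x_{t+1}$, we have $\delta_t\ge0$. Hence $1=\lambda_1\le\lambda_2\le\cdots$.

*Step 1: the bound on $B(\gamma)$.* Let $w_t=s_t^2/(2\beta^2)\in[0,1]$. From $D(x_{t+1},x_t)\ge s_t^2/2$ and $\lambda_t-1=S_{t-1}/\beta^2$ we get $\delta_t\le a_t-w_tS_{t-1}$. Therefore $a_t\ge0$ and

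$$S_t\le(1-w_t)S_{t-1}+a_t.\tag{2}$$

Put $q_t=\prod_{j=t+1}^T(1-w_j)\in[0,1]$, so that $q_tw_t=q_t-q_{t-1}$. Unrolling (2) from $S_0=0$ gives

$$S_T\le\sum_{t=1}^Tq_ta_t,\qquad\text{where}\quad\sum_{t=1}^Tq_tw_t\le1.\tag{3}$$

We read (3) in two ways. First, $q_t\le1$, and $|f_T|\le V_f$ on $\chi$ because $f_0=0$. So

$$S_T\le\sum_{t=1}^Ta_t=\sum_{t=1}^T(f_t-f_{t-1})(x_t)-f_T(x_{T+1})\le2V_f.\tag{4}$$

Second, $a_t\le Gs_t=G\beta\sqrt{2w_t}$. So Cauchy–Schwarz and $q_t^2\le q_t$ give

$$S_T\le G\beta\sum_{t=1}^Tq_t\sqrt{2w_t}\le G\beta\sqrt{2T}.\tag{5}$$

Since $\lambda_t\le\lambda_T$ and $\gamma\ge R$,

$$\frac R\gamma\,B(\gamma)\le(R^2+RP_T)\lambda_T+S_T\le\beta^2+2S_T .$$

Inserting (4) gives the first entry of the minimum. Inserting (5) gives the second, because $P_T\le RT$ implies $\beta^2\le R\beta\sqrt{2T}$.

*Step 2: the regret is at most $B(\gamma)$.* Let $F=f_t+\lambda_tD(\cdot,x_t)$. The function $F-\lambda_tD(\cdot,x_{t+1})$ is $f_t$ plus an affine function, so it is convex. Its one-sided derivative at $x_{t+1}$ toward $u_t$ equals that of $F$, which is nonnegative because $x_{t+1}$ minimizes $F$. Hence

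$$F(x_{t+1})\le F(u_t)-\lambda_tD(u_t,x_{t+1}).$$

The left side equals $f_t(x_t)+\frac12s_t^2-\delta_t$. In terms of $H=\frac12R^2-D\in[0,\frac12R^2]$, the inequality reads

$$f_t(x_t)+\tfrac12s_t^2-f_t(u_t)\le\delta_t+\lambda_tH(u_t,x_{t+1})-\lambda_tH(u_t,x_t).\tag{6}$$

For $t\ge2$, the definition of $\gamma$, together with $H\ge0$ and $\lambda_t\ge\lambda_{t-1}$, gives

$$\lambda_tH(u_t,x_t)\ge\lambda_{t-1}H(u_{t-1},x_t)-\gamma\lambda_t\|u_t-u_{t-1}\| .$$

So (6) telescopes to

$$\sum_{t=1}^T\Big(f_t(x_t)+\tfrac12s_t^2-f_t(u_t)\Big)\le S_T+\tfrac12R^2\lambda_T+\gamma\sum_{t=2}^T\lambda_t\|u_t-u_{t-1}\| .$$

The regret exceeds the left side by at most the initial switching cost, and $\frac12\|x_1-x_0\|^2\le\frac12R^2\lambda_T$. Thus the regret is at most $B(\gamma)$. ∎

**Remark 1.** The recursion (2) also holds for the algorithm of [5], which omits the $1$ from $\lambda_t$, omits $\frac12s_t^2$ from $\delta_t$, and takes $\beta^2=\max D$. For $g_t\in\partial f_t(x_t)$ we have $a_t\le\|g_t\|_*s_t$, so (3) gives $S_T\le\beta\sqrt{2\sum_t\|g_t\|_*^2}$. The recurrence lemma, as applied in [5], gives $3$ in place of $2$.

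### A. Lower Bound

The next two theorems show that both differences between Theorem 1 and (1) are forced. They play no part in the proof above, and are proved in the Appendix.

**Theorem 2.** *Let $\chi=[-1,1]$, let $V,m$ be positive integers, and let $T\ge33Vm^3$. For every deterministic online algorithm, even one that is told $T$, $V_f$ and $P_T$ in advance, there are $1$-Lipschitz affine losses and comparators with*

$$V_f=V,\qquad P_T=2Vm^2,\qquad\text{Regret}(u_{1:T})\ge Vm/16 .$$

Taking $V=1$ and $T=33m^3$ gives regret $\Omega(T^{1/3})$ where (1) promises $O(1)$. This applies in particular to IOMD-SOCO with the Euclidean regularizer.

More generally, consider the instances with $V_f\le V$ and $P_T\le P$, where $V$ is a positive integer and, without loss of generality, $P\le2T$. If $P/V$ is bounded, Theorem 1 gives the published rate $O(\min\{V,\sqrt{T+TP}\})$. If $P/V\to\infty$, Theorem 2 with $m=\lfloor(P/(66V))^{1/3}\rfloor$ rules out regret $O(V)$. So among these budgets, Theorem 1 yields the published rate in exactly the range where it is true.

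**Theorem 3.** *Let $\chi=[0,1]$, $\Phi(x)=50x^2$ and $R=10$. For every integer $n\ge7$, there is an instance satisfying Assumption 1, with $V_f=1$ and $P_T=n$, on which IOMD-SOCO with $\beta^2=R^2+RP_T$ has*

$$\text{Regret}(u_{1:T})\ge49.5\,n>B(R).$$

Thus the coefficient $\gamma$ cannot be replaced by $R$. The example also shows that the additive term in Theorem 1 must in general grow linearly in $P_T$.

## Appendix

### A. Proof of Theorem 2

Under a squared switching cost, a comparator that starts moving early can move cheaply. The lower bound on the competitive ratio in [2] uses the same effect.

Use $Vm^2$ blocks. Each consists of $16m$ idle rounds, then $m$ active rounds, then $16m$ idle rounds. Any rounds after the last block are idle, with $u_t=0$. Idle rounds have zero loss.

Let $y$ be the algorithm's action in the first active round of a block, and choose $\sigma\in\{-1,1\}$ with $|y-\sigma|\ge1$. In all active rounds of that block, let

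$$f_t(x)=\frac{|x-\sigma|}{4m^2},$$

which is affine on $\chi$. The comparator moves at constant speed from $0$ to $\sigma$ in the first idle stretch. It stays at $\sigma$ in the active rounds, and returns to $0$ at constant speed in the second idle stretch.

Each block adds $1/m^2$ to $V_f$ and $2$ to $P_T$. These amounts do not depend on $\sigma$, so the totals can be announced beforehand. The comparator pays $2\cdot16m\cdot\frac12(16m)^{-2}=1/(16m)$ per block.

If the algorithm stays at distance at least $\frac12$ from $\sigma$ in all active rounds of the block, its loss there is at least $1/(8m)$. Otherwise it travels more than $\frac12$ in fewer than $m$ steps, and by Cauchy–Schwarz its switching cost there is at least $1/(8m)$. All its other costs are nonnegative. The regret is therefore at least $Vm^2/(16m)=Vm/16$. ∎

### B. Proof of Theorem 3

Start from $x_0=x_1=0$ and use $n$ phases of $200n$ rounds. Let $u_t=1$ in odd phases and $u_t=0$ in even phases, and let $f_t(x)=|x-u_t|/n$. Since $D(x,y)=50(x-y)^2$, Assumption 1 holds with $R=10$ and $G=1$. Moreover $P_T=n$ and $V_f=1$.

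By (4) we have $S_T\le2$. Hence $1\le\lambda_t\le2$ and $B(R)\le202+20n$.

Each update moves $x_t$ toward $u_t$ by $\min\{|x_t-u_t|,\,1/(100n\lambda_t)\}$. Since $\lambda_t\le2$, the updates of a phase bring the algorithm to that phase's target, so every phase begins at distance $1$ from its own target. Since $\lambda_t\ge1$, the loss in each phase is at least

$$\frac1n\sum_{j=0}^{100n}\Big(1-\frac{j}{100n}\Big)\ge50 .$$

The comparator pays $\frac12$ per phase. So the regret is at least $49.5\,n$, which exceeds $202+20n$ for $n\ge7$. ∎
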